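# Exact solvability at two detection efficiencies: a classification of single-channel bosonic quantum filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantum filter of finitely many bosonic modes with polynomial Hamiltonian and couplings, one coupling being monitored by homodyne detection with efficiency $\eta$. We prove that its estimation Lie algebra is finite dimensional at two distinct efficiencies if and only if the iterated commutators of the Lindbladian with the measurement superoperator span a finite dimensional space and commute up to scalars. The filter then reduces formally to a linear stochastic differential equation at every efficiency. Otherwise, at every efficiency but at most one, a generic initial state lies on no finite dimensional family to which the filter is tangent. The exceptional value can occur. When the only coupling is Hermitian, the solvable systems are linear oscillators driven by quantum non-demolition (QND) variables, and $\eta=1$ is never exceptional. The results follow from one theorem on algebras without zero divisors, which also applies to collective spins.

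## I. Introduction

A feedback controller must update the conditional state of a monitored system in real time. This is feasible when the state depends on the record through a few parameters. Ramadan, Amini and Mason [1] obtained such a parametrization, at every detection efficiency, for a finite-level system whose Hermitian coupling $L$ commutes with the Hamiltonian $H$. They listed the case $[H,L]\neq0$ among their open directions. Linear quantum systems form the other standard class that is solvable at every efficiency. In other cases one usually turns to approximations, such as projection filters [2], [3]. We ask whether any further solvable class has been missed.

In classical filtering this question is studied through the estimation algebra of Brockett and Mitter [4]. Finite dimensional estimation algebras of maximal rank are classified in [5]. For lower rank, the recent work [6] describes them under hypotheses that include scalar commutators. The quantum estimation algebra was introduced by Amini and Gough [7]. Sarlette and Rouchon [8] determined when a monitored qubit is confined to a deterministic manifold. A Lie algebraic test and many higher dimensional examples appear in [9], and minimal linear reductions in [10].

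The closest result is due to Emerson [11], who classifies the polynomial Hamiltonians of a single mode monitored through its annihilation operator. That theorem concerns one observable, generic Gaussian preparations and each fixed efficiency. It includes a tuned model that is solvable only under perfect detection. Several modes and other couplings are left aside there.

Here the number of modes is arbitrary, and so are the polynomial Hamiltonian, the monitored coupling and the unmonitored couplings. We show that a finite dimensional estimation algebra at two efficiencies forces an explicit commutation condition, which in turn gives finite dimension at all efficiencies. Our theorem concerns the whole conditional state and needs two efficiencies, so it does not contain the result of [11]. The proof treats a change of efficiency as an output feedback. It uses graded degenerations and locally nilpotent derivations, as in affine algebraic geometry [16], and self-similar solutions in the spirit of the Kovalevskaya–Painlevé test.

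Section II sets up the model. Section III states the classification, and Section IV completes its proof. Section V treats Hermitian couplings, collective spins and examples. Section VI lists open questions.

**Notation.** Algebras are complex and unital, and a *domain* is an algebra without zero divisors. Lie algebras are complex unless stated otherwise, and $\operatorname{ad}_x$ is the bracket with $x$. We set
$$\zeta_X\rho=X\rho+\rho X^\dagger,\qquad \mathcal D_X\rho=X\rho X^\dagger-\tfrac12\zeta_{X^\dagger X}\rho .$$
One has $[\zeta_X,\zeta_{X'}]=\zeta_{[X,X']}$.

## II. System description

Let $\mathfrak A$ be the algebra of polynomials in the positions and momenta of $n$ modes. Fix $H=H^\dagger$, $L$ and finitely many $M_j$ in $\mathfrak A$, and put
$$\mathcal L=-i[H,\cdot]+\mathcal D_L+\sum_j\mathcal D_{M_j},\qquad \mathcal B=\zeta_L .$$
The channel $L$ is monitored with efficiency $\eta\in(0,1]$ and produces the record $Y$. The unnormalized filter is $d\tilde\rho_t=\mathcal L\tilde\rho_t\,dt+\sqrt\eta\,\mathcal B\tilde\rho_t\,dY_t$. Its Stratonovich form is
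$$d\tilde\rho_t=\mathcal A_\eta\tilde\rho_t\,dt+\sqrt\eta\,\mathcal B\tilde\rho_t\circ dY_t,\qquad \mathcal A_\eta=\mathcal L-\tfrac\eta2\mathcal B^2. \tag{1}$$
The *estimation algebra* $\mathfrak g_\eta$ is the Lie algebra generated by $\mathcal A_\eta$ and $\mathcal B$.

These superoperators belong to $\mathfrak A\otimes\mathfrak A^{\rm op}$. On integral kernels this is the algebra of differential operators with polynomial coefficients on $\mathbb R^{2n}$, so it is a domain. Let $S$ be the set of density operators with Schwartz kernel. It is a closed convex subset of a Fréchet space.

The solution in [1] rests on a manifold to which the vector fields of the filter are tangent. Accordingly, an *exact family with $d$ parameters* is a smooth map $\phi\mapsto\tilde\rho_\phi$, from an open subset of $\mathbb R^d$ to the Hermitian Schwartz kernels, such that
$$\mathcal A_\eta\tilde\rho_\phi=\sum_j f_j(\phi)\,\partial_j\tilde\rho_\phi,\qquad \mathcal B\tilde\rho_\phi=\sum_j g_j(\phi)\,\partial_j\tilde\rho_\phi \tag{2}$$
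for smooth vector fields $f,g$. On such a family, (1) becomes $d\phi=f\,dt+\sqrt\eta\,g\circ dY$. Time and the trace may be among the parameters.

**Lemma II.1.**

(a) *If $\rho_0$ lies on an exact family with $d$ parameters, then $\dim(\mathfrak g_\eta\rho_0)\le d$.*

(b) *The set $S_0$ of states annihilated by no nonzero element of $\mathfrak A\otimes\mathfrak A^{\rm op}$ is a dense $G_\delta$ subset of $S$.*

*Proof.* (a) Differentiating (2) shows that $[\mathcal B,\mathcal A_\eta]\tilde\rho_\phi$ is the derivative of $\tilde\rho_\phi$ along $[f,g]$. By iteration, $\mathfrak g_\eta\tilde\rho_\phi$ lies in the complex span of the $\partial_j\tilde\rho_\phi$.

(b) Let $V\subset\mathfrak A$ be finite dimensional and closed under adjoints. Suppose a test function $v$ is annihilated by some nonzero $X\in V$. Add to it a test function $v'$ with disjoint support and $Xv'\ne0$. This strictly shrinks its annihilator in $V$. Hence some unit vector $v$ has zero annihilator in $V$, and $\rho_1=vv^\dagger$ has zero annihilator in $V\otimes V$.

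Let $(D_k)$ be a basis of $V\otimes V$. Having zero annihilator means that $\det(\ell_j(D_k\rho))\ne0$ for some continuous functionals $\ell_j$, which is an open condition. It holds at all but finitely many points of any segment ending at $\rho_1$, so it is also dense. Exhaust $\mathfrak A$ by countably many $V$ and apply Baire's theorem. ∎

## III. Exact solution

Let $A,B$ belong to an algebra, and set $B_k=\operatorname{ad}_A^kB$. We call $(A,B)$ a *Heisenberg pair* if
$$\mathfrak n:=\operatorname{span}\{1,B_0,B_1,\dots\}\ \text{ is finite dimensional and }\ [\mathfrak n,\mathfrak n]\subset\mathbb C1. \tag{3}$$
For the second condition it suffices that every $[B,B_k]$ be scalar. Indeed, applying $\operatorname{ad}_A$ repeatedly then gives $[B_j,B_k]=(-1)^j[B,B_{j+k}]$.

**Lemma III.1.** *Let $(A,B)$ be a Heisenberg pair, $s\in\mathbb C$ and $A_s=A-\frac s2B^2$. Then $(A_s,B)$ is a Heisenberg pair, and $\mathbb CA_s+\mathfrak n$ is a Lie algebra.*

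*Proof.* For $X\in\mathfrak n$ we have $[B^2,X]=2[B,X]B\in\mathbb CB$. Hence $[A_s,\mathfrak n]\subset\mathfrak n$. ∎

If $(\mathcal L,\mathcal B)$ is a Heisenberg pair, the Wei–Norman method [12] gives
$$\tilde\rho_t\propto e^{\Theta_t}e^{t\mathcal A_\eta}\rho_0,\qquad d\Theta_t=[\mathcal A_\eta,\Theta_t]\,dt+\sqrt\eta\,\mathcal B\,dY_t,\quad\Theta_0=0, \tag{4}$$
where $\Theta_t\in\mathfrak n$. Indeed, modulo scalars, the right logarithmic differential of $e^{\Theta_t}e^{t\mathcal A_\eta}$ is $d\Theta_t+(\mathcal A_\eta+[\Theta_t,\mathcal A_\eta])dt$. This is an identity in the associated Lie group. We do not study the operator domains of the exponentials. When $\mathcal L$ and $\mathcal B$ commute, $\Theta_t=\sqrt\eta\,Y_t\mathcal B$, and (4) is the solution of [1].

The main result says that no other mechanism works at two efficiencies.

**Theorem III.2.** *Let $A,B$ belong to a domain. The following are equivalent.*

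1. *The Lie algebra generated by $A-\frac s2B^2$ and $B$ is finite dimensional for two distinct values of $s\in\mathbb C$.*
2. *It is finite dimensional for every $s\in\mathbb C$.*
3. *$(A,B)$ is a Heisenberg pair.*

Lemma III.1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is clear. Section IV proves $1\Rightarrow3$. Combining the theorem with Lemma II.1 gives the following dichotomy.

**Corollary III.3.** *For the model of Section II, exactly one of the following holds.*

- *$(\mathcal L,\mathcal B)$ is a Heisenberg pair, and $\mathfrak g_\eta$ is finite dimensional for every $\eta$.*
- *For every $\eta\in(0,1]$ with at most one exception, $\mathfrak g_\eta$ is infinite dimensional and no state of $S_0$ lies on an exact family.*

## IV. Graded limits and proof of the classification

We show that a counterexample would degenerate to a commutative graded one, and that no graded counterexample exists. The standard facts we use are collected in Lemma A.1.

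### A. Systems and their graded limits

Let $U$ be an algebra with a bracket $\{\cdot,\cdot\}$, which is either the commutator or, for commutative $U$, a Poisson bracket. Let $b\in U$, and let $\delta$ be a derivation of both the product and the bracket. Put
$$N=\operatorname{ad}_b,\qquad \tilde\delta=\delta+\tfrac12\operatorname{ad}_{b^2}.$$
In the commutative case $\tilde\delta=\delta+bN$.

A *word of type $(k,l)$* is obtained by applying to $b$, in any order, $k$ factors $\delta$ and $l$ factors $N$. Its *length* is $k+l$. A word is always considered together with the sequence of factors producing it. *Twisted words* are defined with $\tilde\delta$ in place of $\delta$. Let $W$ and $\tilde W$ be the spans of the words and of the twisted words.

We call $(U,b,\delta)$ a *system* if $W$ and $\tilde W$ are finite dimensional and $W$ generates $U$. Then $\tilde W$ also generates $U$, because the algebra it generates is preserved by $N$ and $\tilde\delta$, hence by $\delta$. The system is *trivial* if $N=0$.

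If $w$ has type $(k,l)$, then $\operatorname{ad}_w$ is an iterated commutator of $k$ copies of $\delta$ and $l+1$ copies of $N$. Consequently:

- The bracket of words of types $(k,l)$ and $(k',l')$ is a combination of words of type $(k+k',l+l'+1)$. In particular $W$ is a Lie algebra, and likewise $\tilde W$.
- Every iterated commutator of $\delta,N$ that contains $N$ equals $\operatorname{ad}_h$ for some $h\in W$.

Fix real parameters $(\alpha,\theta)$ with $\alpha+2\theta>0$. Give a word or twisted word of type $(k,l)$ the weight
$$d(w)=\alpha(k+1)-\theta(l-1). \tag{5}$$
Let $F_t$ be the span of the products of words of total weight at most $t$, the empty product having weight $0$. Then $b\in F_{\alpha+\theta}$ and
$$\{F_s,F_t\}\subset F_{s+t-\alpha-2\theta},\qquad NF_t\subset F_{t-\theta},\qquad \delta F_t+\tilde\delta F_t\subset F_{t+\alpha}.$$
Thus $\delta$ and $\tilde\delta$ shift the filtration by the same amount, which is the reason for the choice (5).

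The algebra $\operatorname{gr}U=\bigoplus_tF_t/F_{<t}$ is a commutative Poisson algebra, possibly zero. Its words and twisted words are the classes, in degree $d(w)$, of those of $U$. Linearly independent homogeneous classes have linearly independent representatives. Therefore $\operatorname{gr}U$ is again a system.

A *graded system* is a system whose algebra $R$ is a commutative domain graded by real numbers, with $b$, $\delta$ and the bracket homogeneous of degrees $\alpha+\theta$, $\alpha>0$ and $-(\alpha+2\theta)<0$. Let $E$ be the derivation that multiplies a homogeneous element by its degree. A subspace is *stable* if $E,\delta,N$ preserve it. A stable ideal is graded and Poisson. By Lemma A.1(3), the minimal primes over it are stable, so the quotients by these primes are graded systems.

A *degree function* on an algebra is a map $\mu$ to $\mathbb R\cup\{-\infty\}$ that vanishes on nonzero scalars and satisfies
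$$\mu(0)=-\infty,\qquad\mu(xy)=\mu(x)+\mu(y),\qquad \mu(x+y)\le\max(\mu(x),\mu(y)).$$
It is bounded above on every finite dimensional subspace.

**Lemma IV.1.** *Let $U$ be a system, $\alpha>0$ and $\alpha+2\theta>0$. Suppose a degree function satisfies $\mu(w)\le d(w)$ for all words, with equality for some word with $l\ge1$. Then some quotient of $\operatorname{gr}U$ is a nontrivial graded system with parameters $(\alpha,\theta)$.*

*Proof.* We have $\mu\le t$ on $F_t$. For the word $w$ giving equality, $\mu(w^r)=r\,d(w)$, so $w^r\notin F_{<r\,d(w)}$. Its class is therefore not nilpotent. Take the quotient by a minimal prime not containing this class. A word with $l\geq1$ survives there, so $N\ne0$. ∎

### B. A growth bound

In a graded system, $\delta$ and $\tilde\delta$ raise degrees and preserve finite dimensional graded generating spaces. They are therefore locally nilpotent.

**Lemma IV.2.** *A graded system in which all sufficiently long words vanish is trivial.*

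*Proof.* Let $\Phi_t=e^{t\tilde\delta}$, a Poisson automorphism that depends polynomially on $t$ when applied to any element. Set
$$y(t)=\Phi_tb,\qquad\tilde\chi(t,s)=\{y(s),y(t)\}.$$
Extend the restrictions of $\delta,N,\Phi_t$ to $W$ by $R$-linearity to $R\otimes W$. Let $g(t,r)\in R\otimes W$ solve
$$\partial_rg=-(\delta+y(r)N)g,\qquad g(t,t)=1\otimes b.$$
All long products of $\delta,N$ vanish on $W$, so Picard iteration terminates and $g$ is polynomial. Put $\chi(t,r)=\Phi_rNg(t,r)\in R[t,r]$.

Fix $s$ and define $\Psi_r(a\otimes f)=a\{y(s),\Phi_rf\}$. From $\partial_r\Phi_r=\Phi_r(\delta+y(r)N)$ and the Leibniz rule,
$$\partial_r\Psi_r=\Psi_r(\delta+y(r)N)+\tilde\chi(r,s)\Phi_rN,\qquad \Psi_s=\Phi_sN.$$
Integrating $\partial_r(\Psi_rg(t,r))$ from $s$ to $t$ gives the feedback identity
$$\tilde\chi(t,s)-\chi(t,s)=\int_s^t\chi(t,r)\tilde\chi(r,s)\,dr. \tag{6}$$

Suppose $\tilde\chi\ne0$. Then $\chi\neq0$ by (6). Write the parts of $\chi$ and $\tilde\chi$ of highest total degree in $(t,s)$ as $(t-s)^jq(t,s)$ and $(t-s)^{j'}\tilde q(t,s)$, with $q(s,s)\neq0$ and $\tilde q(s,s)\ne0$. Their contribution to the integral is
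$$(t-s)^{j+j'+1}\Big(\frac{j!\,j'!}{(j+j'+1)!}\,q(s,s)\tilde q(s,s)+O(t-s)\Big).$$
This is nonzero because $R$ is a domain. The right side of (6) thus has total degree larger than those of $\chi$ and $\tilde\chi$, a contradiction.

Hence $N\tilde\delta^kb=0$ for all $k$. Then $N$ kills all twisted words, so $N=0$. ∎

**Lemma IV.3.** *In a graded system, let $\mu$ be a degree function with $\mu(\delta^kb)\le d(\delta^kb)$ for all $k$. Then $\mu(f)\le\deg f$ for every nonzero homogeneous $f$.*

*Proof.* It suffices to treat words. Suppose $\mu(w)>d(w)$ for some word. On nonzero words, $d$ takes finitely many values and $\mu$ is bounded above. Hence
$$s=\max_{w\neq0}\frac{\mu(w)-d(w)}{3k+l+2}>0$$
is attained. By hypothesis, it is attained at a word with $l\ge1$.

The parameters $(\alpha+3s,\theta-s)$ give the weights $d(w)+s(3k+l+2)$. With these parameters Lemma IV.1 produces a nontrivial graded system. The new weights of nonzero words tend to infinity with the length, whereas $W$ lies in a fixed term of the new filtration. So all long words have zero class. This contradicts Lemma IV.2. ∎

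Suppose now that $\theta\ge0$. Only finitely many $\delta^kb$ are nonzero, and their degrees are positive. So every degree function satisfies the hypothesis of Lemma IV.3 after multiplication by a small positive constant. The degree function that vanishes on $R\setminus\{0\}$ excludes negative degrees. Lemma A.1(5) excludes nonconstant elements of degree zero. Thus
$$R=\mathbb C1\oplus R_{>0}. \tag{7}$$

### C. Graded systems are trivial

**Proposition IV.4.** *Every graded system with $\theta\ge0$ is trivial.*

*Proof.* Take a counterexample of least Krull dimension. Rescale the grading so that $\alpha+\theta=1$. Then $0\le\theta<1$, $\deg b=1$, and the bracket has degree $-(1+\theta)$.

Let $\mathcal X\subset W^*$ be the affine variety of algebra homomorphisms $R\to\mathbb C$. It is preserved by the linear flows of $E$, $\delta$ and $\operatorname{ad}_w$ for $w\in W$. By (7), it contains a point $o$ at which $R_{>0}$ vanishes.

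**Case 1: $1\in W$.** Some word of degree zero is a nonzero constant. By (7) it is not in the range of $\delta$. So there is a homogeneous $z$ with
$$Nz=1,\qquad \deg z=\theta>0. \tag{8}$$
For $c\in\mathbb C$, consider the vector fields
$$X_c=E+\delta+cN,\qquad \tilde X_c=E+\tilde\delta+cN .$$

*Step 1: a rational curve of zeros.* The conditions $\xi(1)=1$ and $\xi(X_cf)=0$, for $f\in W_{>0}$, form a square linear system for $\xi\in W^*$. It is invertible at $c=0$, because $E+\delta$ is triangular on $W_{>0}$ with positive diagonal. Its solution $\xi_c$ is rational in $c$, and $\xi_0=o$. Define $\tilde\xi_c$ on $\mathbb C1+\tilde W$ in the same way, using $\tilde X_c$.

Let $\mathcal O\subset\mathcal X$ be the orbit of $o$ under the group generated by the flows of $\operatorname{ad}_W$. It is an immersed complex submanifold. The fields $E$ and $\delta$ vanish at $o$ and normalize $\operatorname{ad}_W$, so they are tangent to $\mathcal O$. The linearization of $X_0$ on $T_o\mathcal O$ is the restriction of an invertible map. By the implicit function theorem, $X_c$ has a zero in $\mathcal O$ near $o$ for small $c$, and this zero must be $\xi_c$. In particular $f\mapsto f(\xi_c)$ is a homomorphism $R\to\mathbb C(c)$.

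Choose homogeneous $u_1,\dots,u_r\in W_{>0}$ that are local coordinates on $\mathcal O$ at $o$. For each $j$ there is a word $w$ of positive degree with $\{w,u_j\}(o)\ne0$. Hence
$$0<\deg u_j<1+\theta. \tag{9}$$
In these coordinates $E=\sum_j(\deg u_j)u_j\partial_j$. So a homogeneous $f\in R$ restricts near $o$ to a weighted homogeneous polynomial in the $u_j$, of weighted degree $\deg f$.

*Step 2: poles along the curve.* Put $\varphi(c)=c-b(\xi_c)$. Since $\tilde\delta=\delta+bN$, the point $\xi_c$ is a zero of $\tilde X_{\varphi(c)}$. For small $c$, uniqueness gives
$$c=\varphi(c)+b(\tilde\xi_{\varphi(c)}).$$
The rational function $\varphi$ has a rational left inverse, so it has degree one. Therefore $b(\xi_c)$ has at most simple poles on the Riemann sphere.

Fix a point of the sphere, and let $\mu(f)$ be the order of the pole of $f(\xi_c)$ there. Let $\lambda\ge1$ be least such that $\mu(f)\le\lambda\deg f$ for all homogeneous $f$. Suppose $\lambda>1$. Along the curve,
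$$\delta f=-(\deg f)f-c\,Nf, \tag{10}$$
so
$$\mu(\delta f)\le\max\{\lambda\deg f,\ 1+\lambda(\deg f-\theta)\}<\lambda(\deg f+\alpha).$$
Also $\mu(b)\le1<\lambda$. Thus $\mu(\delta^kb)<\lambda\,d(\delta^kb)$ for each of the finitely many nonzero $\delta^kb$. Lemma IV.3 then applies to $\mu/\lambda'$ for some $1<\lambda'<\lambda$, contrary to the choice of $\lambda$. Hence $\lambda=1$ at every point of the sphere.

*Step 3: contradiction.* Let $f$ be homogeneous.

- If $0<\deg f<1$, then $f(\xi_c)$ has no poles. It is constant, hence equal to $f(o)=0$.
- If $1+\theta\le\deg f<2$, then by (9) each monomial of $f|_{\mathcal O}$ has at least two factors. One of them has degree less than $1$. So $f(\xi_c)=0$.
- If $1\le\deg f<1+\theta$, then $Nf$ vanishes on the curve by the first item. By (10), $f$ is a multiple of $\delta f$ there, and $\deg f+\alpha<2$. After finitely many such steps the second item applies. So $f(\xi_c)=0$.

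For $z$ as in (8), both $z$ and $\delta z$ therefore vanish on the curve. Equation (10) becomes $c=0$ for all small $c$, which is absurd.

**Case 2: $1\notin W$.** Now $W=W_{>0}$. Minimality of the dimension, applied to the minimal primes over $J$, gives
$$\{R,R\}\subset\sqrt J\quad\text{for every nonzero stable ideal }J. \tag{11}$$
Let $\mathfrak z$ be a minimal nonzero stable subspace of $W$. It is an ideal of the Lie algebra $W$.

*Step 1: $\dim\mathfrak z>1$.* Suppose $\mathfrak z=\mathbb Cz$. Then $\delta z=0$ and $Nz=\omega z$, so $\tilde\delta z=\omega bz$. Lemma A.1(4) gives $\omega=0$. Thus $z$ is central.

By Lemmas IV.2 and A.1(1), some $\operatorname{ad}_h$ with $h\in W$ has a nonzero eigenvalue on $W$. Taking powers of an eigenvector shows that it has infinitely many eigenvalues on $R$. Dividing each eigenvector by the largest possible power of $z$ shows the same on $R/zR$.

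On the other hand, let $I$ be the nilradical of $R/zR$. By (11), $\operatorname{ad}_h$ maps $R/zR$ into $I$. So it acts $R$-linearly on each of the finitely many nonzero modules $I^j/I^{j+1}$. These are finitely generated, and $\operatorname{ad}_h$ is locally finite. It therefore has only finitely many eigenvalues on $R/zR$, a contradiction.

*Step 2: $W$ is semisimple.* The component of highest degree of $\mathfrak z$ is killed by $\delta$. It is not preserved by $N$, since otherwise it would contain a stable line. Hence $\theta>0$, $N\mathfrak z\ne0$, and $\mathfrak z$ has at least two degrees.

The Lie algebra generated by $E,\delta,N$ acts irreducibly on $\mathfrak z$. In its image, $\operatorname{ad}_W|_{\mathfrak z}$ is the ideal generated by $N=-\theta^{-1}[E,N]$. This ideal is semisimple by Lemma A.1(2). Let $C$ be the centralizer of $\mathfrak z$ in $W$. It is stable, $W/C$ is semisimple, and so
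$$W=\{W,W\}+C. \tag{12}$$

Choose a nonzero homogeneous $z\in\mathfrak z$ with $\deg z\ne1+\theta$. Then $\operatorname{ad}_z$ shifts degrees, so it is nilpotent on $W$. It is nonzero, because the central elements of $W$ lying in $\mathfrak z$ form a proper stable subspace of $\mathfrak z$. Take $\xi\in\mathcal X$ with $\xi\circ\operatorname{ad}_z\ne0$ on $W$, and expand
$$\xi\circ e^{s\operatorname{ad}_z}=\xi+\sum_{j\ge1,\ e>0}s^j\xi_{j,e},$$
where $\xi_{j,e}$ is supported on the degree $e$ part of $W$. Every $\xi_{j,e}$ vanishes on $C$.

Let $\sigma$ be the least ratio $e/j$ among the nonzero terms. Put $s=\tau^{-\sigma}$, compose with $\tau^E$, and let $\tau\downarrow0$. The limit
$$\xi'=\sum_{e=\sigma j}\xi_{j,e}$$
is a nonzero point of $\mathcal X$ that vanishes on $C$. If $C\ne0$, then (11) with $J=CR$ shows that $\xi'$ also vanishes on $\{W,W\}$, contrary to (12). Hence $C=0$.

*Step 3: contradiction.* The map $E-(1+\theta)$ is a derivation of the semisimple Lie algebra $W$, so it equals $\operatorname{ad}_h$ on $W$ for some $h\in W$. From $\{h,h\}=0$ we get $\deg h=1+\theta$. The derivation
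$$E'=(E-\operatorname{ad}_h)/(1+\theta)$$
of the product of $R$ is the identity on $W$. It defines a second grading $R=\bigoplus_{j\geq0}W^j$, where $W^j$ is spanned by the products of $j$ words.

Apply Lemma IV.3 to the highest degree in this second grading. It shows that every nonzero word has original degree at least $1$, so every positive degree in $R$ is at least $1$. Since $\deg h<2$ and $\tilde W$ generates $R$, it follows that $h\in\tilde W$.

Therefore $E'$ preserves $\tilde W$. The two terms of $\tilde\delta=\delta+bN$ have degrees $0$ and $1$ in the second grading, so each of them preserves $\tilde W$. Put $b'=e^{t\delta}b\in W$. Then
$$D=b\{b,\cdot\}-b'\{b',\cdot\}=bN-e^{t\delta}(bN)e^{-t\delta}$$
preserves $\tilde W$ and raises the second degree. So $D$ is locally nilpotent. But
$$D(b-b')=-(b-b')\{b,b'\},$$
and Lemma A.1(4) gives $\{b,b'\}=0$. Thus $N\delta^kb=0$ for all $k$, so $N=0$, a contradiction. ∎

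### D. Proof of Theorem III.2

Let $s_1\ne s_2$ be the two values in statement 1. Choose a square root of $s_1-s_2$, and put
$$b=\sqrt{s_1-s_2}\,B,\qquad\delta=\operatorname{ad}_{A_{s_1}}.$$
Then $\tilde\delta=\operatorname{ad}_{A_{s_2}}$. The words generate a domain $U$, which is a system for the commutator. By Lemma III.1, it is enough to prove that all words with $l\ge1$ are scalars. In each case below we verify the hypotheses of Lemma IV.1 with $\theta\ge0$, which contradicts Proposition IV.4.

*Step 1: words with $l\ge2$ vanish.* Suppose not. Take $\alpha=1$ and
$$\theta=\inf\Big\{\frac{k+1}{l-1}:\ \text{some word of type }(k,l)\text{ is nonzero and }l\ge2\Big\}.$$
Every nonzero word has $d(w)\ge0$. If the infimum is attained, Lemma IV.1 applies with $\mu=0$ on $U\setminus\{0\}$.

Suppose it is not attained. Then $d(w)>0$ for all nonzero words, and there is a sequence of nonzero words with
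$$l\to\infty,\qquad d(w)/l\to0. \tag{13}$$
Filter $W$ by
$$G_t=\bigcap_{t'>t}\operatorname{span}\{w:d(w)\le t'\}.$$
This filtration is right continuous, has finitely many jumps, and vanishes for $t<0$. On its associated graded space, $\delta$ and $N$ induce maps of degrees $1$ and $-\theta$.

Assume that all products of $r$ of these induced maps vanish. There are finitely many such products and finitely many jumps. So for some $\varepsilon>0$, each product of $r$ factors, of degree $e$ say, maps $G_t$ into $G_{t+e-\varepsilon}$ for all $t$. A nonzero word of length at least $jr$ then has $d(w)\ge j\varepsilon$, contrary to (13).

By Lemma A.1(1), some iterated commutator of degree zero, containing $N$, is therefore not nilpotent on $W$. In particular $\theta$ is rational. Multiplying this commutator by a scalar, we obtain $\operatorname{ad}_h$, with $h\in W$, having a positive eigenvalue on $W$.

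The derivation $\operatorname{ad}_h$ is locally finite on $U$, so its generalized eigenspaces grade $U$. Let $\mu(x)$ be the largest real part of an eigenvalue occurring in $x$. Since $U$ is a domain, $\mu$ is a degree function.

On nonzero words, $\mu$ takes finitely many values, and $d$ takes positive rational values with a common denominator. Hence $\mu(w)/d(w)$ has a positive maximum. Rescale $h$ so that this maximum is $1$, and let $w$ attain it. Since $\mu(w)>0$, we have $\mu([h,w])=\mu(w)$. Now $[h,w]$ is a combination of words with $l\ge1$ and weight $d(w)$. One of them gives equality, and Lemma IV.1 applies.

*Step 2: words with $l=1$ are scalars.* By Step 1 these words are central. They generate a finitely generated commutative domain $Z$. If one of them is not scalar, Lemma A.1(5) gives a degree function on $Z$ that is positive on it.

Form $\operatorname{gr}U$ with parameters $(0,1)$, for which $d(w)=1-l$. This system is nonnegatively graded, and its degree zero part is $Z$. Composing with the projection onto $Z$ gives a degree function $\mu$ on $\operatorname{gr}U$ that equals $-\infty$ on all words with $l\ne1$. Lemma IV.1 applies to $\operatorname{gr}U$ with
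$$\theta=0,\qquad\alpha=\max_{l=1}\frac{\mu(w)}{k+1}>0.$$
This last contradiction proves the theorem. ∎

## V. Applications

### A. A Hermitian coupling

Assume, as for the exact solution in [1], that $L=L^\dagger$ and that there is no other channel. Put $L_0=L$ and $L_{k+1}=-i[H,L_k]$.

**Theorem V.1.** *Under these assumptions, the following are equivalent.*

1. *$\mathfrak g_\eta$ is finite dimensional at two efficiencies.*
2. *$\mathfrak g_1$ is finite dimensional.*
3. *The $L_k$ span a finite dimensional space and have scalar commutators.*
4. *There are $r\ge0$ canonical pairs $\xi_1,\dots,\xi_{2r}\in\mathfrak A$, and a finite dimensional real space $Q\ni1$ of Hermitian elements commuting with each other and with the $\xi_j$, such that*
$$L\in Q+\operatorname{span}_{\mathbb R}\{\xi_j\},\qquad H=H_2(\xi)+\sum_jq_j\xi_j+H_0.$$
*Here $H_2$ is a Hermitian quadratic polynomial, $q_j\in Q$, $[H_0,\xi_j]=0$ and $i[H_0,Q]\subset Q$.*

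Under $H_0$, the variables in $Q$ commute at all times. They form a QND subsystem of the kind considered by Tsang and Caves [13].

*Proof.* $1\Leftrightarrow3$. Write $X^\pm\rho=X\rho\pm\rho X$. Then $\mathcal B=L^+$ and $\mathcal L=-iH^--\frac12(L^-)^2$. Moreover,
$$[X^+,Z^+]=[X^-,Z^-]=[X,Z]^-,\qquad[X^-,Z^+]=[X,Z]^+ .$$
If $[L,L_j]=c_j$ is scalar, these rules give
$$[\mathcal L,L_j^+]=L_{j+1}^+-2c_jL^-,\qquad[\mathcal L,L_j^-]=L_{j+1}^-.$$
When this holds for all $j<k$, the element $\mathcal B_k=\operatorname{ad}_{\mathcal L}^k\mathcal B$ satisfies
$$\mathcal B_k\in L_k^++\operatorname{span}\{L_j^-:j<k\},\qquad[\mathcal B,\mathcal B_k]\in[L,L_k]^-+\mathbb C1 .$$
Now $X^-$ is scalar exactly when $X$ is. By induction, all $[\mathcal B,\mathcal B_k]$ are scalar exactly when all $[L,L_k]$ are. In that case $\mathcal B_k(1)=2L_k$, and the two families have finite dimensional spans simultaneously. Theorem III.2 gives the equivalence, and also $3\Rightarrow2$.

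$2\Rightarrow3$. As in [7], $\mathcal A_1=\zeta_K$, here with $K=-iH-L^2$. The real Lie homomorphism $\zeta$ has kernel $i\mathbb R$, so $K$ and $L$ generate a finite dimensional Lie algebra. Taking adjoints, so do $-K^\dagger=-iH+L^2$ and $L$. Apply Theorem III.2 in $\mathfrak A$, with $A=-iH$, $B=L$ and $s=\pm2$.

$3\Rightarrow4$. On $V=\operatorname{span}_{\mathbb R}\{1,L_k\}$, the form $-i[\cdot,\cdot]$ is real, alternating and invariant under $T=-i\operatorname{ad}_H$. Let $Q$ be its radical, which $T$ preserves. Choose a symplectic basis $(\xi_j)$ of a complement. On this complement, $T$ is the sum of an infinitesimally symplectic map and a map into $Q$. These two maps are implemented by $H_2(\xi)$ and $\sum_jq_j\xi_j$, for suitable $H_2$ and $q_j$. Both operators commute with $Q$, so the remainder $H_0$ has the stated properties.

$4\Rightarrow3$. The space $Q+\operatorname{span}_{\mathbb R}\{\xi_j\}$ contains $L$, is preserved by $-i\operatorname{ad}_H$, and has scalar commutators. ∎

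### B. Collective spins

We return to the finite-level setting of [1]. Let $H$ and $L$ be Hermitian polynomials in the collective spin $J_x,J_y,J_z$ of $m$ qubits, with coefficients independent of $m$, and let there be no other channel. Let $d_m(\eta)$ be the least $d$ such that every $m$-qubit state lies on an exact family of Hermitian matrices with at most $d$ parameters.

**Corollary V.2.** *If $[H,L]=0$ for all $m$, then $d_m(\eta)\le2$. Otherwise $d_m(\eta)\to\infty$ for $\eta=1$ and for every $\eta\in(0,1)$ with at most one exception.*

*Proof.* In the first case, use the family $(t,y)\mapsto e^{t\mathcal A_\eta+y\mathcal B}\rho_0$.

For the second, take $\mathfrak A$ to be the enveloping algebra of $\mathfrak{sl}_2$. Then $\mathfrak A\otimes\mathfrak A^{\rm op}$ is a domain, and the proof of Theorem V.1 is unchanged. Its condition 3 would make $[L,[H,L]]$ scalar, hence zero by taking a trace. Since $\operatorname{ad}_L$ is diagonalizable on matrices, this would give $[H,L]=0$ for every $m$. So $\mathfrak g_\eta\subset\mathfrak A\otimes\mathfrak A^{\rm op}$ is infinite dimensional at the stated efficiencies.

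Any $d$ dimensional subspace of $\mathfrak g_\eta$ lies in $V\otimes V$, for some finite dimensional $V\subset\mathfrak A$ closed under adjoints. The space $V$ acts faithfully on a finite sum of spin representations, which may be chosen all integer or all half-integer. For large $m$, each chosen spin $j$ of the appropriate parity occurs at least $2j+1$ times in $(\mathbb C^2)^{\otimes m}$. Placing the vectors of a basis in different copies gives a unit vector $v$ with zero annihilator in $V$. As in Lemma II.1, an exact family through $vv^\dagger$ needs at least $d$ parameters. ∎

### C. Examples

Suppose that there is no unmonitored channel, and put $K_0=-iH-\frac12L^\dagger L$. Then
$$[\mathcal B,\mathcal B_1]=\zeta_{[L,[K_0,L]]},$$
and $\zeta_X$ is scalar only if $X$ is. One commutator often settles the question. Let $a$ be an annihilation operator.

- For a Kerr cavity, with $H=a^{\dagger2}a^2$ and $L=a$, we find $[L,[K_0,L]]=2ia^2$.
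- For two-photon loss, with $H=0$ and $L=a^2$, we find $[L,[K_0,L]]=4a^4$.
- For optomechanics, take $L=a$ and $H=a^\dagger a\,x+\frac12(x^2+p^2)$, where $x,p$ belong to a second mode. We find $[\mathcal B_1,\mathcal B_2]=\zeta_{ia^2}$.

All three fall under the second alternative of Corollary III.3.

One efficiency would not suffice in Theorem III.2. Take $L=a=(x+\partial_x)/\sqrt2$ and $H=x^3$, a model whose conditional moments are studied in [11]. Then $\mathcal A_1=\zeta_K$ with $K=-ix^3-\frac12x(x+\partial_x)$. Both $K$ and $L$ lie in the Lie algebra
$$\operatorname{span}\{x\partial_x,\ \partial_x,\ 1,\ x,\ x^2,\ x^3\},$$
so $\mathfrak g_1$ is finite dimensional. However, $[L,[K_0,L]]=3ix$. By Theorem III.2, $\mathfrak g_\eta$ is infinite dimensional for every $\eta<1$.

## VI. Conclusions and future works

For polynomial bosonic models with one homodyne channel, the set of efficiencies at which the estimation algebra is finite dimensional is empty, a single point, or all of $(0,1]$. The last case is characterized by (3). When the only coupling is Hermitian, it consists of linear oscillators, QND variables, and linear couplings between the two.

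Three questions remain. We do not know whether the single exceptional efficiency can be smaller than one. The theorem varies the efficiency of one channel, so it does not cover heterodyne detection. Finally, the proof uses the absence of zero divisors, which excludes a qubit coupled to an oscillator. A classification of such systems would also have to include finite-level filters, whose estimation algebras are always finite dimensional.

## Appendix

**Lemma A.1.**

1. *A set of nilpotent endomorphisms of a finite dimensional space that is closed under commutators generates a nilpotent associative algebra (without unit) [14, Ch. II]. In particular, let $\delta,N$ be homogeneous endomorphisms of a finite dimensional graded space, with $\delta$ of positive degree. Either all long products of $\delta,N$ vanish, or some iterated commutator, possibly $N$ itself, is not nilpotent. Such a commutator has degree zero and contains $N$.*
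2. *A Lie algebra of complex matrices acting irreducibly has a semisimple derived algebra. Ideals of a semisimple Lie algebra are semisimple, and its derivations are inner [14, Chs. II–III].*
3. *In a commutative Noetherian complex algebra, a derivation that preserves an ideal preserves every minimal prime over it [15].*
4. *If $D$ is a locally nilpotent derivation of a commutative complex domain and $f$ divides $Df$, then $Df=0$ [16].*
5. *If $f$ is a nonscalar element of a finitely generated commutative complex domain, then $\mu(f)>0$ for some degree function $\mu$.*

For item 4, the degree in $t$ of $e^{tD}f$ is additive on products and decreases under $D$. For item 5, choose an irreducible curve on which $f$ is nonconstant, and take the pole order at a pole of $f$ on the smooth completion of that curve.

## References

[1] I. Ramadan, N. H. Amini and P. Mason, "Exact solution and projection filters for open quantum systems subject to imperfect measurements," arXiv:2311.15015.

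[2] R. van Handel and H. Mabuchi, "Quantum projection filter for a highly nonlinear model in cavity QED," arXiv:quant-ph/0503222.

[3] Q. Gao, G. Zhang and I. R. Petersen, "An exponential quantum projection filter for open quantum systems," *Automatica*, vol. 99, 2019.

[4] R. W. Brockett, in *Analyse des systèmes*, Astérisque 75–76, pp. 47–55, 1980; S. K. Mitter, ibid., pp. 199–205.

[5] S. S.-T. Yau and G.-Q. Hu, "Classification of finite-dimensional estimation algebras of maximal rank with arbitrary state-space dimension and Mitter conjecture," *Int. J. Control*, vol. 78, 2005.

[6] J. Kang, W. Dong and S. S.-T. Yau, "Finite-dimensional estimation algebras of nonmaximal rank: structure and realizations of non-Yau type," arXiv:2612.24645.

[7] N. H. Amini and J. E. Gough, "The estimation Lie algebra associated with quantum filters," arXiv:1804.10575.

[8] A. Sarlette and P. Rouchon, "Deterministic submanifolds and analytic solution of the quantum stochastic differential master equation describing a monitored qubit," arXiv:1603.05402.

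[9] A. Sarlette, C. Elouard and P. Rouchon, "Confinement to deterministic manifolds and low-dimensional solution formulas for continuously measured quantum systems," arXiv:2503.08296.

[10] T. Grigoletto, C. Pellegrini and F. Ticozzi, "Quantum model reduction for continuous-time quantum filters," arXiv:2501.13885.

[11] J. Emerson, "Finite realizations and effective memory in nonlinear quantum filtering," arXiv:2609.09663.

[12] J. Wei and E. Norman, "On global representations of the solutions of linear differential equations as a product of exponentials," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[13] M. Tsang and C. M. Caves, "Evading quantum mechanics: engineering a classical subsystem within a quantum environment," *Phys. Rev. X*, vol. 2, 031016, 2012.

[14] N. Jacobson, *Lie Algebras*, Interscience, 1962.

[15] A. Seidenberg, "Differential ideals in rings of finitely generated type," *Amer. J. Math.*, vol. 89, 1967.

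[16] G. Freudenburg, *Algebraic Theory of Locally Nilpotent Derivations*, 2nd ed., Springer, 2017.
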